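# Conceptual Graphs with Non-Terminating Rules: Deciding Arbitrary Constraints for Ground Facts and Derivations of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\mathcal{SRC}$ model of Baget and Mugnier, a knowledge base is *consistent* when its inference rules can repair every violation of its constraints. Consistency and deduction were known to be decidable for finite expansion sets of rules. We prove that they are decidable, for arbitrary positive and negative constraints, whenever the facts are ground and their consequences can be derived within bounded treewidth. This covers guarded and weakly frontier-guarded rules, whose derivations need not stop. As in the original definition of the model, a rule application may be repeated.

We also locate the limits of this result. One generic node in the facts makes consistency undecidable at treewidth 2, and a treewidth bound on irredundant forms alone is insufficient. Finally, for bounded arities, the three cases left open in the original complexity classification are $\Theta_2^P$-complete.

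## 1. Introduction

Conceptual graphs (Sowa, 1984) represent knowledge by labelled graphs and reason about it by a homomorphism called *projection*. On this basis, Baget and Mugnier (2002), hereafter BM, built a family of models combining facts, rules and constraints. The one we study, $\mathcal{SRC}$, rests on three principles:

1. facts and inference rules describe a world, which may be infinite;
2. constraints are tested on irredundant graphs, and a violation is tolerated if further rule applications can repair it;
3. deduction is allowed only when every violation can be repaired.

BM proved that consistency and deduction are undecidable in general. Their main positive results for this model are decidability for *finite expansion sets* (f.e.s.), and $\Pi_2^P$-completeness for range restricted rules of bounded arity. Both rely on a finite graph that represents the whole world.

Deduction without constraints has since been shown decidable for many infinite worlds, notably those of bounded treewidth (Baget, Leclère, Mugnier, & Salvat, 2011; Calì, Gottlob, & Kifer, 2013). Negative constraints are queries, so these results cover them. They do not cover positive constraints. Indeed, whether a constraint read as a rule adds any consequence can be undecidable even when deduction is decidable (Carral, Krötzsch, Marx, Ozaki, & Rudolph, 2018).

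We replace finite expansion by the weaker condition of *finite width*: there is a bound $k$ such that every consequence can be found in a derivable graph of treewidth at most $k$. Under this condition we decide whether arbitrary constraints add a consequence. For ground facts, we show that adding none is the same as being consistent. This gives, to our knowledge, the first decision procedure for $\mathcal{SRC}$ with ground facts, guarded rules and unrestricted constraints. The same procedure handles f.e.s. with arbitrary facts, so it contains BM's decidability result for $\mathcal{SRC}$.

Section 2 recalls the model and gives its logical semantics for ground facts. The main theorem is stated in section 3 and proved in sections 4 and 5. Section 6 deals with complexity, including the cases BM left open. Section 7 proves undecidability for three natural extensions, and section 8 discusses earlier work.

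## 2. Basic Notions: the $\mathcal{SRC}$ Model

### 2.1 Definitions and Notations

The type hierarchy can be compiled into graphs and rules (BM, Properties 1 and 2). We therefore view a *graph* as a finite set of atoms, whose terms are variables (generic nodes) or constants (individual nodes). A graph is *ground* if it has no variable. A *projection* $f:Q\to H$ is a substitution of variables such that $f(Q)\subseteq H$. The *irredundant form* $irr(H)$ is a minimal subgraph of $H$ into which $H$ projects.

A *rule* $R$ is written $R_{(0)}\Rightarrow R_{(1)}$, with hypothesis $R_{(0)}$ and conclusion $R_{(1)}$. Its *new* variables are those occurring only in $R_{(1)}$. Given $\pi:R_{(0)}\to H$, the *application* $H+_\pi R$ adds the conclusion to $H$, instantiated by $\pi$ and by fresh copies of the new variables.

A *derivation* is any finite sequence of applications. As in BM's Definitions 8 and 13, it may use the same rule and projection several times. This point matters, and we return to it in section 7.1.

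Given facts $G$ and a finite rule set $\mathcal R$, a graph is *deducible* if it projects into a graph derivable from $G$. The set $D(G,\mathcal R)$ of deducible graphs is exactly the set of graphs logically entailed by $G$ and $\mathcal R$ (Salvat & Mugnier, 1996). It is closed under applications of rules of $\mathcal R$, since any $f:Q\to H$ extends to a projection from $Q+_\pi R$ into $H+_{f\circ\pi}R$.

A possibly infinite set of atoms is a *model* of $R$ if every projection of $R_{(0)}$ into it extends to the whole rule.

A *constraint* $C$ has the form of a rule, with *trigger* $C_{(0)}$ and *obligation* $C_{(1)}$. Following BM, we treat a negative constraint as one whose obligation uses a predicate absent from the facts and rules.

**Definition 1 (Consistency and deduction, BM)** *Let $\mathcal K=(G,\mathcal R,\mathcal C)$ be a knowledge base (KB). A* violation *of $C$ in $H$ is a projection $\pi:C_{(0)}\to irr(H)$ that does not extend to a projection of $C$ into $irr(H)$. It is* restorable *if there are a graph $H'$ derivable from $H$ and a projection $e:H'\to irr(H')$ such that $e\circ\pi$ extends to a projection of $C$ into $irr(H')$.*

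*The KB is* consistent *if every violation in every derivable graph is restorable. $\mathcal{SRC}$-deduction asks whether $\mathcal K$ is consistent and a given graph $Q$ belongs to $D(G,\mathcal R)$.*

Since $H'$ projects into $irr(H')$, restorability is unchanged if $irr(H')$ is replaced by $H'$ in both places. We use this simpler form.

### 2.2 Relationships with FOL

**Definition 2 (Conservative KB)** *A KB is* conservative *if $D(G,\mathcal R\cup\mathcal C)=D(G,\mathcal R)$, the constraints being read as rules.*

**Property 1** *A KB is conservative iff $D(G,\mathcal R)$ is closed under applications of its constraints.*

*Proof:* The set $D(G,\mathcal R\cup\mathcal C)$ has this closure property, which gives one direction. Conversely, if $D(G,\mathcal R)$ has it, then by induction it contains every graph derivable by $\mathcal R\cup\mathcal C$. It therefore contains every graph projecting into one of them. □

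BM showed that consistency implies conservativity, and that the converse holds for f.e.s. but fails in general (their Theorems 9 and 11). We show that it also holds for ground facts, whatever the rules.

**Theorem 1 (Logical semantics)** *If $G$ is ground, or if $\mathcal R$ is a f.e.s., then $(G,\mathcal R,\mathcal C)$ is consistent iff it is conservative.*

*Proof:* Suppose that the KB is consistent. Let $Q$ be deducible, let $\pi:C_{(0)}\to Q$, and take $f:Q\to irr(H)$ with $H$ derivable. If $f\circ\pi$ extends to $C$, then $Q+_\pi C$ projects into $H$. Otherwise $f\circ\pi$ is a violation, restored by some $H'$ and $e$. Then $e\circ f$ extends to a projection of $Q+_\pi C$ into $H'$. By Prop. 1, the KB is conservative.

Conversely, suppose that the KB is conservative. The f.e.s. case is BM's Theorem 11, so let $G$ be ground. Let $\pi$ be a violation of $C$ in a derivable graph $H$. By Prop. 1 there is a projection $f:H+_\pi C\to S$ with $S$ derivable.

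Since $G$ has no variable, we may rename $S$ so that it shares no variable with $H$. Performing the derivation of $S$ from $H$ then yields $H'=H\cup S$. Let $e$ act as $f$ on the variables of $H$ and as the identity on those of $S$. Then $e$ projects $H'$ into itself, and $e\circ\pi=f\circ\pi$ extends to $C$. □

For instance, take no facts, the rules $\emptyset\Rightarrow P(x)$ and $P(x)\Rightarrow s(x,y),P(y)$, and the constraint $P(x)\Rightarrow s(y,x),P(y)$. The deducible graphs are those projecting into a finite $s$-path of $P$-nodes, so the KB is consistent. Yet no nonempty part of a derivation, even one continued forever, is a model of the constraint, because it always has a node without predecessor. The model that explains consistency is the two-way infinite path. Our procedure will have to find limits of this kind.

## 3. Knowledge Bases of Finite Width

A *tree decomposition* of a graph is a finite tree of sets of variables, called *bags*. The variables of each atom must lie in a common bag, and the bags containing any given variable must form a connected subtree. A graph has *treewidth* at most $k$ if it has a decomposition with bags of size at most $k+1$.

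**Definition 3 (Width)** *The pair $(G,\mathcal R)$ has* width at most $k$ *if every deducible graph projects into a derivable graph of treewidth at most $k$. It has* finite width *if this holds for some $k$.*

The width is finite in each of the following cases.

- $\mathcal R$ is a f.e.s. Then all deducible graphs project into a single derivable graph.
- Some fair run of the oblivious, Skolem or restricted chase has bounded treewidth.
- $\mathcal R$ is weakly frontier-guarded. This class contains range restricted rules, as well as *guarded* rules, in which one atom of the hypothesis contains all the variables of the hypothesis. Here all derivable graphs have treewidth at most linear in the size of $(G,\mathcal R)$ (Rudolph, Thomazo, Baget, & Mugnier, 2014, Properties 2 and 3).

**Theorem 2 (Decidability with finite width)** *There is an algorithm that decides whether a KB $(G,\mathcal R,\mathcal C)$ is conservative, provided that $(G,\mathcal R)$ has finite width. The constraints are arbitrary, and the width $k$ need not be given. The running time is elementary, that is, bounded by a tower of exponentials of fixed height, in $k$ and the input size.*

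*Consequently, $\mathcal{SRC}$-consistency and $\mathcal{SRC}$-deduction are decidable within this bound for KBs of finite width with ground facts, as well as for f.e.s. with arbitrary facts.*

Nothing is assumed about $\mathcal R\cup\mathcal C$, for which deduction may be undecidable.

The proof has two parts. Section 4 describes derivable graphs of bounded treewidth by a tree automaton. Section 5 decides whether such an automaton accounts for all the consequences of an arbitrary rule set. This test is applied first to $\mathcal R$ and then to $\mathcal R\cup\mathcal C$.

## 4. Derivable Graphs and Tree Automata

We first normalize the input. We replace $G$ by the rule $\emptyset\Rightarrow G$. We then split each rule into rules with the same hypothesis, one for each *piece* of its conclusion. Two atoms belong to the same piece when they are linked by a chain of atoms in which consecutive atoms share a new variable.

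These changes preserve logical equivalence, and hence conservativity. Every graph that was derivable remains derivable, so the width does not increase. In sections 4 and 5 we thus assume $G=\emptyset$ and write $D(\mathcal R)$.

### 4.1 Definitions and Notations

Fix finitely many predicates and constants, including those of the input, and a set $[w]=\{1,\dots,w\}$ of *slots*. A *pattern* is an atom whose terms are slots or constants.

**Definition 4 (Code)** *A* tree *is a partial order with a least element, its root, such that:*

1. *for every node $v$, the set ${\downarrow}v=\{u\mid u\le v\}$ is a chain;*
2. *any two nodes $u,v$ have a greatest lower bound $u\wedge v$;*
3. *every non-maximal node $u$ has a left and a right* child*, that is, two incomparable nodes $c_1,c_2>u$ such that every $v>u$ satisfies $v\ge c_1$ or $v\ge c_2$.*

*A* code *is a tree in which each node $v$ is labelled by a set $at(v)$ of patterns and a set $keep(v)$ of slots.*

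Maximal nodes are called leaves, and a unary predicate marks the left children. Finite trees are the usual full binary trees. In an infinite tree, there may be infinitely many nodes between two given nodes.

Intuitively, $keep(v)$ lists the variables that $v$ inherits. Formally, for nodes $u,v$ and slots $i,j$, put
$$(u,i)\sim(v,j)\iff i=j\ \text{ and }\ i\in keep(x)\text{ for all }x\in{\downarrow}u\,\triangle\,{\downarrow}v,$$
where $\triangle$ is symmetric difference. This is an equivalence relation, and we take its classes as variables. A pattern of $at(v)$ *produces* the atom obtained by replacing each slot $i$ by the class of $(v,i)$. The set of all atoms produced in a code $T$ is denoted by $gr(T)$.

Every graph that has a decomposition with bags of size at most $w$ is $gr(T)$ for a finite code $T$, up to renaming. To see this, make the decomposition binary by duplicating bags, and assign slots starting from the root. Each variable keeps its slot as long as it stays in the bags.

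A subset of $gr(T)$ can be described by a *selection*, which consists of one set of nodes $P_\alpha\subseteq\{v\mid\alpha\in at(v)\}$ for each pattern $\alpha$. Terms are constants or node–slot pairs, and $\sim$ is first-order definable. Hence first-order statements about selected subsets translate effectively into first-order statements about $T$ and the sets $P_\alpha$.

An *automaton* has finitely many states, each of which determines a label. It specifies the states allowed at the root, those allowed at leaves, and the triples allowed at a node and its two children. A *run* is a finite tree with states satisfying these conditions. A *partial run* need not satisfy the root condition. The *graphs of the automaton* are the graphs $gr(t)$ of its runs $t$.

From a monadic second-order (MSO) sentence about finite codes, one can compute an automaton whose runs carry exactly the codes satisfying it (Thatcher & Wright, 1968; Doner, 1970).

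**Definition 5 (Sound and complete automata)** *An automaton is* sound *for $\mathcal R$ if all its graphs belong to $D(\mathcal R)$. It is* complete *for $\mathcal R$ if every member of $D(\mathcal R)$ projects into one of its graphs.*

### 4.2 An Automaton for Derivable Graphs

Let $m\ge1$ bound the number of variables in a rule of the normalized set $\mathcal R$.

**Property 2** *For every $w$ one can compute an automaton $\mathcal A_w$ that is sound for $\mathcal R$. If the width is at most $k$ and $w\ge m(k+1)$, then $\mathcal A_w$ is also complete for $\mathcal R$.*

*Proof:* To the conclusion of each rule $R$ having new variables $\bar z$, add a *record* $rec_R(\bar x,\bar z)$. Here $rec_R$ is a fresh predicate and $\bar x$ lists the other variables of the conclusion. We call the positions of $\bar z$ *creating*. Let $\hat{\mathcal R}$ be the resulting rule set. Erasing records from the graphs derivable by $\hat{\mathcal R}$ gives exactly the graphs derivable by $\mathcal R$.

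Call a subset $X$ of a graph $A$ *closed* if every projection of a whole rule of $\hat{\mathcal R}$ into $A$ that sends the hypothesis into $X$ also sends the conclusion into $X$. We claim that $A$ is derivable by $\hat{\mathcal R}$ iff:

(a) no constant occurs at a creating position, and every variable of $A$ has exactly one occurrence at a creating position;

(b) the only closed subset of $A$ is $A$.

A derivable graph clearly satisfies (a). It satisfies (b) because, by induction, a closed subset contains every graph of the derivation.

Conversely, assume (a) and (b), and let $X\subsetneq A$ be derivable. Since $X$ is not closed, some projection $\sigma$ of a rule into $A$ sends the hypothesis into $X$, but not the conclusion. By (a), $\sigma$ sends the new variables to distinct variables.

Suppose that one of these occurs in $X$. It was then created during the derivation of $X$, by an application whose record is, by (a), the one given by $\sigma$. A record determines all the atoms added with it. So $\sigma$ sends the conclusion into $X$, a contradiction.

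Adding the image of the conclusion to $X$ is thus a legitimate application. Starting from $\emptyset$ and iterating, we derive $A$. This proves the claim.

Conditions (a) and (b) form an MSO sentence about codes, with $X$ given by a selection. Let $\mathcal A_w$ be the corresponding automaton on $w$ slots, with records erased from its labels. By the claim, it is sound.

For completeness, let $H$ be derivable by $\mathcal R$, and fix a decomposition of $H$ with bags of size at most $k+1$. Let $\hat H$ be $H$ together with the records of a derivation. In each bag, replace every variable by all the variables of the record that created it. The new bags have size at most $m(k+1)$ and cover all atoms of $\hat H$.

It remains to check connectedness. Let $T_x$ be the subtree of old bags containing $x$. For a record $\rho$, let $T_\rho$ be the union of the $T_z$ over the variables $z$ created by $\rho$. Since the conclusion is a single piece, $T_\rho$ is connected and meets $T_x$ for every variable $x$ of $\rho$. The new bags containing $x$ form the union of the $T_\rho$ such that $x$ occurs in $\rho$. This union contains $T_x$, so it is connected.

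Thus $\hat H$ has a code on $w$ slots, and $H$ is a graph of $\mathcal A_w$. □

## 5. Deciding Completeness

In this section, up to the proof of Th. 2, $\mathcal R$ is an arbitrary finite set of rules.

**Theorem 3 (Completeness test)** *Given a rule set $\mathcal R$ and an automaton that is sound for $\mathcal R$, one can decide whether the automaton is complete for $\mathcal R$.*

We shall show that completeness holds exactly when some limit of runs contains a model of $\mathcal R$, and that this condition is first-order.

### 5.1 A Model that Cannot Be Collapsed

The image of a model under a projection need not be a model, since merging variables may create new projections of hypotheses. We therefore build a model in which the relevant merges have already been made.

Call a pair of graphs $(K,A)$ *rigid* if $K\subseteq A\in D(\mathcal R)$ and every projection of $A$ into a member of $D(\mathcal R)$ sends the variables of $K$ to pairwise distinct variables.

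**Property 3** *There are rigid pairs $(K_n,A_n)$, $n\ge0$, with $K_0\subseteq K_1\subseteq\cdots$, such that every projection of a hypothesis of $\mathcal R$ into $K_n$ extends to a projection of the whole rule into $K_{n+1}$.*

*Proof:* Start with $(\emptyset,\emptyset)$. Given $(K_n,A_n)$, perform on $A_n$ one application for each of the finitely many projections of a hypothesis into $K_n$. This gives $A^+\in D(\mathcal R)$. Let $K^+$ consist of $K_n$ and the instantiated conclusions.

Among all projections of $A^+$ into members of $D(\mathcal R)$, choose $f:A^+\to A_{n+1}$ such that $f(K^+)$ has as few variables as possible. Put $K_{n+1}=f(K^+)$. The pair $(K_{n+1},A_{n+1})$ is rigid, since otherwise composing $f$ with a further projection would lower this number.

As $(K_n,A_n)$ is rigid, $f$ sends the variables of $K_n$ to distinct variables. After renaming $A_{n+1}$, we may assume that $f$ is the identity on $K_n$. Then $K_n\subseteq K_{n+1}$, and the images under $f$ of the instantiated conclusions provide the required extensions. □

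### 5.2 Limit Runs

For nodes $u\le v$, let $keep(u,v)$ be the intersection of the sets $keep(x)$ for $u<x\le v$, with $keep(u,u)=[w]$. The *profile* of $(u,v)$ consists of the state of $u$, the set $keep(u,v)$, and the state of $v$.

**Definition 6 (Limit run)** *A* limit run *of an automaton is a possibly infinite tree with states that satisfies the root, leaf and children conditions, and in which the profile of every pair $u\le v$ also occurs in some (finite) run.*

Every run is a limit run. There are finitely many profiles, and whether a given one occurs in a run is an emptiness test for a tree automaton. We can therefore compute a first-order sentence whose models are the limit runs.

**Property 4** *If $T$ is a limit run of $\mathcal A$, then every finite subset $F$ of $gr(T)$ projects into a graph of $\mathcal A$.*

*Proof:* Choose a finite set $N$ of nodes that contains the root, is closed under $\wedge$, and contains a node producing each atom of $F$. For each $u\in N$ we build a partial run $t_u$ whose root $\hat u$ has the state of $u$. We use induction on the number of nodes of $N$ greater than $u$.

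If $u$ is a leaf, $t_u$ consists of $\hat u$ alone. Otherwise $\hat u$ receives one subtree for each child $c$ of $u$, as follows.

- If no node of $N$ is $\ge c$, take any partial run whose root has the state of $c$. One exists because the profile of $(c,c)$ occurs in a run.
- Otherwise, the nodes of $N$ that are $\ge c$ have a least element $v$, since $N$ is closed under $\wedge$. Take a run containing a pair $(c',v')$ with the profile of $(c,v)$. Use its subtree rooted at $c'$, with the subtree rooted at $v'$ replaced by $t_v$.

States determine labels, so in the second case
$$keep(\hat u,\hat v)=keep(c)\cap keep(c,v)=keep(u,v).$$

The tree $t$ built for the root is a run. By taking intersections along chains of $N$, we get $keep(\hat u,\hat v)=keep(u,v)$ for all $u\le v$ in $N$.

Now let $u,v\in N$ satisfy $(u,i)\sim(v,i)$, and put $x=u\wedge v$. Then $i$ belongs to both $keep(x,u)$ and $keep(x,v)$, so $(\hat u,i)\sim(\hat x,i)\sim(\hat v,i)$ in $t$. Sending the class of $(u,i)$ to that of $(\hat u,i)$ is therefore well defined, and it projects $F$ into $gr(t)$. □

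**Property 5** *An automaton $\mathcal A$ that is sound for $\mathcal R$ is complete for $\mathcal R$ iff it has a limit run $T$ such that some subset of $gr(T)$ is a model of $\mathcal R$.*

*Proof:* Suppose that such a subset exists. Every member of $D(\mathcal R)$ projects into it, with a finite image. By Prop. 4, this image projects into a graph of $\mathcal A$.

Conversely, suppose that $\mathcal A$ is complete. Introduce unary predicates for selections $P^0,P^1,\dots$, and consider the first-order theory stating that:

- the structure is a limit run of $\mathcal A$, and each $P^j$ is a selection;
- for each $j$, the set selected by $P^j$ is included in the set selected by $P^{j+1}$;
- for each $j$, every projection of a hypothesis into the former set extends to a projection of the whole rule into the latter.

A finite part of this theory mentions only $P^0,\dots,P^n$ for some $n$. Take $(K_n,A_n)$ from Prop. 3. By completeness, $A_n$ projects into $gr(t)$ for some run $t$. By soundness, $gr(t)\in D(\mathcal R)$. Rigidity then shows that this projection copies the chain $K_0\subseteq\dots\subseteq K_n$ isomorphically into $gr(t)$. Selecting these copies satisfies the finite part of the theory.

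By compactness, the whole theory has a model $T$. The union of its selected sets is a model of $\mathcal R$, since the image of any hypothesis lies in one of them. □

### 5.3 The Decision Procedure

The next property is a standard consequence of Rabin's theorem, which states that the MSO theory of the complete infinite tree of any fixed finite arity is decidable (Rabin, 1969). We include the reduction because our trees are more general than his.

**Property 6** *It is decidable whether a first-order sentence, using $\le$ and unary predicates, holds in some tree in the sense of Def. 4.*

*Proof:* Order $\{0,1\}^*$ by the infix order $\preceq$, in which $p0q\prec p\prec p1q'$ for all $p,q,q'$. This order is dense and has no endpoints, so every countable chain embeds in it.

Every word over $\{0,1,a,b\}$ is uniquely of the form $sp$, where $p\in\{0,1\}^*$ and $s$ is empty or ends in $a$ or $b$. Put $sp\sqsubseteq y$ if, for some $p'\succeq p$, the word $y$ equals $sp'$ or begins with $sp'a$ or $sp'b$. This relation is MSO-definable in the complete 4-ary tree.

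Every countable tree embeds in this order. Enumerate its nodes, and define a procedure $place(c,s)$ as follows.

1. Let $v$ be the first node of the enumeration such that $v\ge c$.
2. Embed the chain $[c,v]$ into $(\{0,1\}^*,\preceq)$ by a map $\iota$, and send each $x\in[c,v]$ to $s\iota(x)$.
3. For each child $c'\notin[c,v]$ of a node $x\in[c,v]$, call $place(c',s\iota(x)a)$ if $c'$ is a left child, and $place(c',s\iota(x)b)$ otherwise.

Start with the root and the empty word. A node $y\ge c$ outside $[c,v]$ is passed to exactly one recursive call, made at a child of $y\wedge v$. Hence the $n$th node is placed at recursion depth at most $n$. For $x\in[c,v]$, we have $x\le y$ iff $x\le y\wedge v$, and nodes passed to different calls are incomparable. The order is thus preserved in both directions.

By the Löwenheim–Skolem theorem, only countable trees matter. It therefore suffices to ask whether some set of words, ordered by $\sqsubseteq$ and equipped with unary predicates, satisfies the tree axioms and the given sentence. This is an MSO question about the 4-ary tree. □

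*Proof of Theorem 3:* The statement "this structure is a limit run, and the selected set is a model of $\mathcal R$" is a computable first-order sentence. By Prop. 5, it is satisfiable iff the automaton is complete. Prop. 6 decides this. □

*Proof of Theorem 2:* Normalize the input as in section 4. Compute $\mathcal A_1,\mathcal A_2,\dots$ until Th. 3 reports that some $\mathcal A_w$ is complete for $\mathcal R$. By Prop. 2, this happens for some $w\le m(k+1)$. Then $D(\mathcal R)$ is exactly the set of graphs projecting into a graph of $\mathcal A_w$.

The automaton $\mathcal A_w$ is also sound for $\mathcal R\cup\mathcal C$. It is complete for $\mathcal R\cup\mathcal C$ iff $D(\mathcal R\cup\mathcal C)=D(\mathcal R)$. One more use of Th. 3 thus decides conservativity.

Each sentence we construct has size elementary in $w$ and the input size, and its number of quantifier alternations is bounded by an absolute constant. The usual translations into automata, on finite and on infinite trees, cost one exponential per alternation. This gives the time bound.

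The statement on consistency follows from Th. 1. For deduction, note that $Q\in D(G,\mathcal R)$ iff $(G,\mathcal R,\{\emptyset\Rightarrow Q\})$ is conservative. □

## 6. Complexity of some Particular Cases

**Corollary 1 (Weakly frontier-guarded rules)** *For ground facts, weakly frontier-guarded rules and arbitrary constraints, $\mathcal{SRC}$-consistency and $\mathcal{SRC}$-deduction are decidable in elementary time and are 2EXPTIME-hard.*

*Proof:* The width is at most linear in the input size, so Th. 2 gives the upper bound. Deciding whether $Q\in D(G,\mathcal R)$ is 2EXPTIME-hard for ground facts and guarded rules (Calì et al., 2013). It is equivalent to consistency with the single constraint $\emptyset\Rightarrow Q$. □

A rule or constraint is *range restricted* if it has no new variable. A constraint is *disconnected* if its two parts share no node. BM left open the complexity of deduction in three cases: range restricted constraints without rules, disconnected constraints without rules, and disconnected constraints with range restricted rules.

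Recall that $\Theta_2^P$ is the class of problems solvable in polynomial time with one round of parallel NP queries. Any constant number of rounds gives the same class (Buss & Hay, 1991).

**Theorem 4 (The remaining cases)** *Assume that arities are bounded, that rules are range restricted, and that each constraint is range restricted or disconnected. Then consistency and deduction are $\Theta_2^P$-complete. Hardness holds without rules, with arities at most two, and for either kind of constraint alone.*

*Proof:* There are polynomially many atoms over the terms of $G$ and the constants of $\mathcal R$. Whether such an atom belongs to a derivable graph is an NP question, since a shortest derivation adds an atom at each step. One round of queries thus computes the largest derivable graph $H$. By Th. 1 and Prop. 1, the KB is consistent iff every $H+_\pi C$ projects into $H$.

For a disconnected constraint, this means that if its trigger projects into $H$, so does its obligation. Range restricted constraints can first be split into constraints with a one-atom obligation, which preserves conservativity. For each of the polynomially many instances $\beta$ of that atom, we require that if some projection of the trigger yields $\beta$, then $H\cup\{\beta\}$ projects into $H$. All these are implications between NP statements. A second round decides them, together with whether $Q$ projects into $H$.

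For hardness, take undirected graphs $B_1,\dots,B_{2n}$ such that $B_j$ is 3-colorable whenever $B_{j+1}$ is. Deciding whether an even number of them are 3-colorable is $\Theta_2^P$-hard (Wagner, 1987). The number is even iff, for every $i$, 3-colorability of $B_{2i-1}$ implies that of $B_{2i}$.

For disconnected constraints, let $G$ be a symmetric triangle and take the constraints $B_{2i-1}\Rightarrow B_{2i}$.

For range restricted constraints, use binary predicates $e_0,\dots,e_n$. Write $B[e]$ for a copy of $B$ on fresh variables with edge predicate $e$. Let $G$ contain all the $B_{2i}[e_i]$, together with three constants that are marked by $M$ and form a symmetric triangle for every $e_j$. Take the constraints
$$B_{2i-1}[e_0],\ e_i(x,y)\Rightarrow M(x).$$
The graph $irr(G)$ has an $e_i$-edge on unmarked nodes iff $B_{2i}$ is not 3-colorable. So the $i$th constraint is satisfied iff the $i$th implication holds.

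Deduction of the empty graph is the same problem as consistency. □

Unless $\Theta_2^P$ equals co-DP, the co-DP bound of BM's Theorem 15 must therefore be read as concerning a single disconnected constraint.

## 7. Undecidability beyond the Hypotheses

### 7.1 Generic Nodes in the Facts

**Theorem 5** *$\mathcal{SRC}$-consistency is undecidable for facts with one variable. This holds even if every hypothesis is a single atom, arities are at most two, all derivable graphs have treewidth at most two, and the only constraint is $W(x)\Rightarrow F(x)$.*

*Proof:* Let $\Gamma$ be a context-free grammar without empty productions, with terminals $\Sigma$ and start symbol $S$. Whether $\Gamma$ generates all of $\Sigma^+$ is undecidable (Bar-Hillel, Perles, & Shamir, 1961).

Use each symbol of $\Gamma$ as a binary predicate. Let $G=\{P(g),W(g)\}$, where $g$ is a variable. In the following rules, every new variable also receives a $W$-atom.

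1. $W(x)\Rightarrow a(x,y)$, for each $a\in\Sigma$.
2. $A(x_0,x_n)\Rightarrow X_1(x_0,x_1),\dots,X_n(x_{n-1},x_n)$, for each production $A\to X_1\cdots X_n$.
3. $P(x)\Rightarrow L(x,y),L(y,y),P(y),F(y),S(y,z),F(z)$.
4. $P(x)\Rightarrow L(x,y),L(y,y),P(y),F(y),E(x,y)$, together with $X(y,y)$ for every symbol $X$ of $\Gamma$.

Ignoring loops and parallel edges, an application adds a pendant path or a path parallel to an existing edge. So the treewidth remains at most two.

In a derivable graph, the $P$-nodes form an $L$-tree rooted at $g$, with a loop at every other node. Call such a node a *trial* if rule 3 created it, and a *sink* if rule 4 did. The edges labelled by symbols of $\Gamma$ divide the nodes into connected *zones*, one for each $P$-node. The *branch* of a $P$-node is the union of its zone and the zones of its descendants.

By induction on derivations, the zones have the following form.

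- The zone of $g$ is a tree of terminal edges directed away from $g$, with no $F$-node.
- In the zone of a trial $y$, the only $F$-nodes are $y$ and the node $z$ created with it. No edge of the zone enters $y$, and every directed path from $y$ to $z$ spells a sentential form of $\Gamma$.
- The zone of a sink can be projected onto the sink itself.

Suppose that $\Gamma$ generates $\Sigma^+$. Let $u$ be a node of a derivable graph, in the zone of $p$. We enlarge the graph and project it into itself so that $u$ is sent to an $F$-node. We use the fact that the applications which built the branch of a child $c$ can be imitated from any $P$-node $q$ outside that branch. The branch of $c$ then projects into the branch of a child of $q$ of the same kind.

- If $p$ is a sink, collapse its zone onto $p$ and fix all other nodes.
- If $p$ is a trial, take a sink $q$ with the same parent, creating it if necessary. Send the zone of $p$ to $q$. Send the branches of the children of $p$ to imitations under $q$, and fix all other nodes.
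- If $p=g$, take a trial child $q$ of $g$, creating it if necessary. Let $\omega$ label the path from $g$ to $u$. Using rule 2, obtain a path labelled $\omega$ from $q$ to an $F$-node; if $\omega$ is empty, $q$ itself will do. Map the first path onto the second, and extend this map to the zone of $g$ using rule 1. Send the branches of the other children of $g$ to imitations under $q$, and fix the branch of $q$. The atom $L(g,q)$ is sent to $L(q,q)$.

Every violation is thus restorable.

Suppose now that some $\omega\in\Sigma^+$ is not generated. By rule 1, derive just a path labelled $\omega$ from $g$ to a node $u$. This graph is irredundant, and $u$ gives a violation. Assume that $H'$ and $e:H'\to H'$ restore it. Since $H'$ is finite, some positive power of $e$ is idempotent, and this power still sends $u$ to an $F$-node. So we may assume that $e$ is idempotent.

A path labelled $\omega$ leads from the $P$-node $q=e(g)$ to an $F$-node. Hence $q$ is neither $g$ nor a trial, and it is a sink. Since $e(g)=q=e(q)$, the $L$-path from $g$ to $q$ is sent to a closed directed walk. The only directed $L$-cycles are loops, so $e$ sends the parent $p$ of $q$ to $q$. Then $E(p,q)$ is sent to $E(q,q)$, which no rule produces. This contradiction shows that the KB is inconsistent. □

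In their study of f.e.s., BM discard repeated applications of a rule along the same projection. This is harmless for f.e.s., but not in general. The proof above never needs a repetition, since an application already made can be reused. If repetitions are forbidden, $G$ can therefore be replaced by the rule $\emptyset\Rightarrow G$, and consistency becomes undecidable at treewidth two even with no facts. The ground case of Th. 1 thus depends on the original definition of a derivation. Conservativity, and its decidability, do not depend on this choice.

### 7.2 Bounding Irredundant Forms Only

Deduction without constraints remains decidable when the treewidth is bounded only on infinitely many of the irredundant graphs of a core chase sequence (Baget, Mugnier, & Rudolph, 2023). The analogous weakening of Def. 3 fails for consistency.

**Theorem 6** *No algorithm decides $\mathcal{SRC}$-consistency on all KBs with ground facts that satisfy the following condition: for some $k$, every deducible graph projects into a derivable graph $H$ such that $irr(H)$ has treewidth at most $k$.*

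*Proof:* Let $M$ be a deterministic two-counter machine, started in state $q_0$ with both counters at zero. Whether $M$ halts is undecidable (Minsky, 1967). Let $G=\{N(0)\}$, where $0$ is a constant, and take the rules below.

1. $N(s)\Rightarrow next(s,s'),N(s')$.
2. $N(s)\Rightarrow q_0(\ell,\ell,\ell,s)$.
3. $q(\ell,x,y,s'),next(s,s')\Rightarrow succ(x,x'),q'(\ell,x',y,s)$.
4. $q(\ell,x,y,s'),next(s,s'),succ(x',x)\Rightarrow q'(\ell,x',y,s)$.
5. $q(\ell,\ell,y,s'),next(s,s')\Rightarrow q''(\ell,\ell,y,s)$.
6. $q(\ell,x,y,s)\Rightarrow on(\ell,s)$, for every state $q$.
7. $on(\ell,0),on(\ell,s)\Rightarrow succ(\ell,\ell)$, together with $q(\ell,\ell,\ell,s)$ for every state $q$.

Rule 3 is included when $q$ increments the first counter and goes to $q'$. Rules 4 and 5 are included when $q$ decrements it and goes to $q'$, or goes to $q''$ if it is zero. The second counter is treated symmetrically. The only constraint is
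$$N(s)\Rightarrow on(\ell,0),on(\ell,s).$$

The $N$-nodes form a tree rooted at $0$, and projections between derivable graphs preserve their depth. Rule 2 *launches* a simulation of $M$, in which $\ell$ represents zero. Each step of $M$ moves the simulation one edge towards the root. The simulation is faithful until rule 7 is applied to $\ell$, which requires it to have reached the root. Hence a launch at depth $n$ can produce $on(\ell,0)$ iff $M$ performs at least $n$ steps. It never produces $on(\ell,s)$ for a node $s$ of depth greater than $n$.

Suppose that $M$ does not halt. A violation at $s$ is then restored by a launch at $s$, so the KB is consistent.

To check the width condition, let $B_n$ consist of an $N$-path $0=s_0,\dots,s_n$ and one further node $\ell$, with the atom $succ(\ell,\ell)$ and all atoms $on(\ell,s_i)$ and $q(\ell,\ell,\ell,s_i)$. It has treewidth at most two. Every derivable graph of depth at most $n$ projects into $B_n$: send $N$-nodes to the node of the same depth and all other nodes to $\ell$. A launch at $s_n$, followed by rules 6 and 7, gives a derivable graph $H_n\supseteq B_n$ of depth $n$. Thus $irr(H_n)$ is isomorphic to a subgraph of $B_n$, and the condition holds with $k=2$.

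Suppose that $M$ halts after $h$ steps. An $N$-path of length $h+1$ is irredundant, and the violation at its end cannot be restored. So the KB is inconsistent.

Every deducible graph projects into a graph derived without repeated applications. In such a graph the $N$-nodes form a path, with at most one launch at each depth. A launch at depth $n>h$ creates at most $h+1$ variables and meets only the depths $n-h,\dots,n$.

A launch at depth at most $h$ also creates a bounded number of variables. Indeed, each variable has at most one $succ$-predecessor. So each state atom yields at most two state atoms at the next smaller depth, and rule 7 adds a fixed number of them per depth.

Now take one bag for each $n$, containing the variables of that launch and the path nodes of depths $n-h-1,\dots,n$. These bags form a decomposition of bounded width, so the condition holds in this case too. □

### 7.3 Evolution Rules

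In BM's model $\mathcal{SEC}$, deduction asks for a derivation reaching the goal in which every graph satisfies the constraints. Finite width does not make this problem decidable.

**Property 7** *$\mathcal{SEC}$-deduction is undecidable for a f.e.s. of evolution rules and one negative constraint.*

*Proof:* Start from any instance of deduction with constant-free rules and no constraints. This problem is undecidable (BM, Theorem 5). We may assume that every node carries a type $\top$. Add the rule $\emptyset\Rightarrow Bad(o),\top(o)$, where $Bad$ is fresh. For every predicate $r$, also add
$$Bad(o),\top(x_1),\dots,\top(x_n)\Rightarrow r(x_1,\dots,x_n).$$
From any graph we can now derive one containing all possible atoms on its nodes. Every further application gives an equivalent graph, so the rules form a f.e.s. If a negative constraint forbids $Bad$, the allowed derivations are exactly those of the original instance. □

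The decidability claims for evolution rules in BM's Property 9 therefore need a stronger hypothesis, such as the existence of a finite closure. Their results for range restricted evolution rules are not affected by this example.

Table 1 summarizes the decidability results for inference rules.

| Hypothesis on $(G,\mathcal R)$ | Consistency, ground facts | Consistency, any facts | Conservativity, any facts |
|---|---|---|---|
| f.e.s. | dec. (BM) | dec. (BM) | dec. (BM) |
| finite width | **dec.** (Th. 2) | **undec.** (Th. 5) | **dec.** (Th. 2) |
| bounded irredundant forms | **undec.** (Th. 6) | **undec.** (Th. 6) | **undec.** (Th. 1, 6) |

Table 1: Decidability with arbitrary constraints. Deduction has the same status as consistency.

## 8. Related Works

Apart from BM, the closest work is that of Carral et al. (2018). They call a dependency *incidental* when adding it changes no entailed query, which is our conservativity. They decide this property when a finite universal model exists, and show that decidable query entailment does not suffice in general. For the infinite case they introduce the stable chase. Th. 2 provides a decision procedure for all KBs of finite width. Prop. 3 is close in spirit to their stable chase, and it adapts the classical construction of existentially closed models in positive logic (Ben Yaacov & Poizat, 2007).

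Conservativity has also been studied relative to a subvocabulary. It is decidable for KBs of several Horn description logics (Botoeva, Kontchakov, Ryzhikov, Wolter, & Zakharyaschev, 2016), where both theories have tree-shaped models. Jung, Lutz, and Marcinkowski (2022) show that it is undecidable for rules with atomic hypotheses, by a reduction that needs no facts. This does not conflict with Th. 2, where queries range over the whole vocabulary. That assumption is what lets Prop. 5 replace a comparison of two infinite structures by the search for a submodel.

Oudshoorn, Ortiz, and Šimkus (2025) validate SHACL constraints on a possibly infinite core universal model of a Horn description logic KB. Our setting allows arbitrary arities and constraints of arbitrary shape. The example of section 2.2 shows that it can require models that do not occur inside any derivation.

Encoding graphs of bounded treewidth by labelled trees, so that MSO properties become regular, is the method of Courcelle (1990). Pieces come from Salvat and Mugnier (1996). The encoding of grammars in Th. 5 is related to the one Shmueli (1993) used for Datalog equivalence.

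## 9. Conclusion

Positive constraints can be checked in the $\mathcal{SRC}$ model without a finite representation of the world as a graph. Our contributions are:

- a logical characterization of consistency for ground facts and arbitrary rules;
- a decision procedure for arbitrary constraints under finite width, which decides conservativity for all facts, and consistency and deduction for ground facts;
- undecidability results for generic facts, for bounds on irredundant forms alone, and for evolution rules;
- the exact complexity, for bounded arities, of the three cases left open by BM.

The exact complexity for ground facts, guarded rules and arbitrary constraints remains open. We have placed it between 2EXPTIME and a fixed tower of exponentials.
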